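# Entropy Defects and the Additivity Threshold for Products of Conjugate Random Quantum Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi$ be a Haar random channel on $n\times n$ matrices with an ancilla of dimension $k$. For $k\sim cn^d$ with $d>0$, $d\ne1$, Collins and Nechita showed that the image of the Bell state under $\Phi\otimes\overline\Phi$ has maximal entropy up to a defect $o(1)$. In these regimes we find the leading order of this defect, and of the largest defect over all inputs. Our main result is a sharp threshold in the range $\log^5n\le k\le n/\log^5n$. For fixed $\delta>0$ and with probability tending to one, the minimum output entropy of the pair is non-additive if $k\le(1-\delta)\sqrt{(n\log n)/2}$, and exactly additive if $k\ge(1+\delta)\sqrt{(n\log n)/2}$.

## 1 Introduction

Random channels gave the first proof that entanglement can lower the minimum output entropy $H_{\min}$ of a product of channels. Shor [20] had linked the additivity of this quantity to that of the Holevo capacity. Hayden and Winter [13] disproved the Rényi version for $p>1$, and Hastings [12] settled the von Neumann case. Both arguments send a Bell state through a channel and its complex conjugate, which forces a large eigenvalue in the output.

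For Haar random channels with input and output dimensions of order $n$ and ancilla dimension $k$, violations were proved for large $k$ with $k^2=O(n)$ by Aubrun, Szarek and Werner [1] and by Fukuda [9]. The case of fixed $k$ is analyzed in [2]. Recent work gives counterexamples at all Rényi orders [15], constructive counterexamples [21] and unbounded gaps [23].

Less is known in the opposite direction, where one must control every entangled input, including those that depend on the channel. The optimality results of [6, 10] concern fixed $k$ and restricted classes of inputs. Montanaro's bounds [17] cover all inputs, but give only a weak form of additivity. Gour and Friedland [11] prove additivity for local minima.

Our starting point is the main theorem of Collins and Nechita [7, Theorem 5.1]. For $k\sim cn^d$ and $d\notin\{0,1\}$, it states that the output $Z$ of the Bell state satisfies
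$$H(Z)=2\log\min(k,n)+o(1).$$
The comparison with product inputs takes place inside this error term. We improve the theorem in three ways, for all these values of $d$.

First, we find an equivalent of the error term. It changes form at $d=2/3$ and at $d=2$. Second, we compute the output entropy of all pure inputs simultaneously, accurately enough to obtain the leading defect of $H_{\min}(\Phi\otimes\overline\Phi)$. Third, we decide whether additivity holds. In the range $\log^5n\le k\le n/\log^5n$, the transition occurs at $k\sim\sqrt{(n\log n)/2}$. Below it, pure minimizers are asymptotically Bell states. Above it, they are exactly product states.

A violation for $k^2$ below a small multiple of $n\log n$ can already be extracted from the estimates of [1, 9]. The sharp constant, the description of the minimizers and the additivity above the threshold are, to our knowledge, new. We prove nothing new for $d=0$ or $d=1$, where [7] already gives the leading defect of $Z$.

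Section 2 presents the model and the tools. Section 3 contains the estimates that are uniform in the input. Section 4 treats the Bell state and Section 5 treats arbitrary inputs, in both cases with a more general input dimension. Section 6 gives the resulting classification for the model of [7].

## 2 Studying outputs of conjugate channels: model and techniques

### 2.1 The model

Let $V:\mathbb C^m\to\mathbb C^k\otimes\mathbb C^n$ be a Haar random isometry. For pure inputs, the non-zero output eigenvalues do not depend on which factor is traced out. This holds both for one channel and for the conjugate pair. We therefore take $k\le n$ and put
$$\Phi(X)=\operatorname{Tr}_n(VXV^*),\qquad \Delta(X)=\Phi(X)-\frac{\operatorname{Tr}X}{k}I .$$
The channel $\overline\Phi$ is defined by $\overline V$, and $H_{\min}(\overline\Phi)=H_{\min}(\Phi)$. The *defect* of a state $\rho$ on $\mathbb C^N$ is $D(\rho)=\log N-H(\rho)$. Logarithms are natural, and those of positive matrices are taken on their supports.

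In Sections 2–5 we write $\ell=\log n$ and assume, for a fixed constant $B$, that
$$m,n\to\infty,\qquad m\le Bn,\qquad \ell^5\le k\le n/\ell^5. \tag{A}$$
We use the parameters
$$t=\frac m{kn},\qquad \beta=\frac kn,\qquad \gamma=\beta+t,\qquad x=k^2t .$$
Thus $kt\le B$ and $\gamma=O(\ell^{-5})$.

We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, $|\cdot|$ for the Euclidean norm, and $\langle A,A'\rangle=\operatorname{Tr}A^*A'$. An estimate holds *typically* if, for each $\eta>0$ and large $n$, it holds with probability at least $1-\eta$, with constants depending only on $\eta$ and $B$. By Markov's inequality, moment bounds give typical bounds. A conclusion of the form $o(\cdot)$ drawn from finitely many typical bounds holds in probability.

For $u\in\mathbb C^m$, let $V_u$ be $Vu$ viewed as a $k\times n$ matrix, so that $\Phi(uw^*)=V_uV_w^*$. We identify a matrix $X$ with the vector $\sum X_{ij}e_i\otimes e_j$. The output of $\Phi\otimes\overline\Phi$ on a pure input $X$, with $\|X\|_2=1$, is
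$$Z_X=W_XW_X^*,\qquad W_X=\sum_{i,j}X_{ij}\,V_{e_i}\otimes\overline{V_{e_j}} .$$
The entries of $W_X$ are those of $VXV^*$, rearranged. The two partial traces of $W_XW_Y^*$ are
$$\Phi(XY^*)\quad\text{and}\quad\overline{\Phi(X^*Y)}. \tag{1}$$
Product inputs are the matrices $uw^*$. The Bell state is $I/\sqrt m$, and the fidelity of $X$ with it is $F(X)=|\operatorname{Tr}X|^2/m$.

As in [7], we isolate the large eigenvalue using the unit Bell vector $\Omega\in\mathbb C^n\otimes\mathbb C^n$ and the projection $Q=I-\Omega\Omega^*$:
$$Z_X=v_Xv_X^*+Z'_X,\qquad v_X=W_X\Omega=\frac{\Phi(X)}{\sqrt n},\qquad Z'_X=W_XQW_X^*. \tag{2}$$

### 2.2 Gaussian estimates

Let $G$ be a $kn\times m$ matrix with independent complex Gaussian entries of variance $1/(kn)$, and let $R=G^*G$. We realize $V$ as $GR^{-1/2}$. Define $G_u$, $\Delta^G$ and $W^G$ by replacing $V$ with $G$ above. Then
$$W_X=W^G_{\tilde X},\qquad \tilde X=R^{-1/2}XR^{-1/2}. \tag{3}$$

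We use the following standard facts [19, 22].

- **(G1)** If $f$ is locally Lipschitz with polynomial growth and $q\ge2$, then
$$\|f(G)-\mathbb Ef(G)\|_{L^q}\le C\sqrt{q/(kn)}\,\big\||\nabla f(G)|\big\|_{L^q}.$$
- **(G2)** If a centered Gaussian vector $\xi$ satisfies $\mathbb E|\xi|^2\le a^2$ and $\mathbb E|\langle c,\xi\rangle|^2\le\sigma^2|c|^2$ for all $c$, then $\mathbb P(|\xi|>a+\sigma\sqrt{2z})\le e^{-z}$.
- **(G3)** If $A$ is an $N\times p$ Gaussian matrix with $p\le N$ and entry variance $1/N$, then $\|A^*A-I\|$ has $L^q$ norm at most $C_q\sqrt{p/N}$. In particular, $\|R-I\|\le C\sqrt t$ typically, and $\|G\|$ has bounded moments.
- **(G4)** The unit ball of a normed space of real dimension $N$ has a $\frac18$-net with at most $17^N$ points. The norm of a real-multilinear map of at most four variables is at most twice its maximum on such nets.

### 2.3 Wick expansion

For $k\times k$ matrices put $\mathcal S(A_1,A_2)=kA_1\otimes I+I\otimes k\overline{A_2}$. For traceless Hermitian arguments,
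$$\langle\mathcal S(A_1,A_2),\mathcal S(A_1',A_2')\rangle=k^3\big(\langle A_1,A_1'\rangle+\langle A_2,A_2'\rangle\big). \tag{4}$$
Let $\mathcal N(X,Y)$ be the Wick ordering of $W^G_X(W^G_Y)^*$, that is, its component in the fourth Gaussian chaos [14]. Put $W_X^\circ=W^G_X-\mathbb EW^G_X$. These expressions are defined for deterministic $X,Y$, and may then be evaluated at random ones.

The product $G_{e_i}G_{e_{i'}}^*\otimes\overline{G_{e_j}G_{e_{j'}}^*}$ has four possible contractions. Centering $W^G_X$ and $W^G_Y$ removes two of them. The other two are given by $\mathbb E\,G_{e_i}G_{e_{i'}}^*=\delta_{ii'}I/k$. Wick's formula therefore gives
$$k^2W_X^\circ W_X^{\circ*}=\|X\|_2^2\,I+\mathcal S\big(\Delta^G(XX^*),\Delta^G(X^*X)\big)+k^2\mathcal N(X,X). \tag{5}$$
Also $(\mathbb EW^G_X)Q=0$. Writing $\delta_X$ for $\Delta^G(X)$ viewed as a vector, we obtain
$$W^G_XQ(W_X^G)^*=W_X^\circ W_X^{\circ*}-\tfrac1n\,\delta_X\delta_X^*. \tag{6}$$

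We estimate $\mathcal N$ by classical decoupling [8]. Write $G=\frac12\sum_{s=1}^4G^{(s)}$ with independent copies $G^{(s)}$, and set
$$\widetilde{\mathcal N}(X,Y)=\sum X_{ij}\overline{Y_{i'j'}}\;G^{(1)}_{e_i}G^{(2)*}_{e_{i'}}\otimes\overline{G^{(3)}_{e_j}G^{(4)*}_{e_{j'}}}.$$
The matrices $2G^{(s)}-G$ are independent of $G$, and the covariance of two distinct ones is minus that of $G$. Hence
$$\mathcal N(X,Y)=16\,\mathbb E\big[\widetilde{\mathcal N}(X,Y)\mid G\big]. \tag{7}$$
Cut $G^{(s)}$ into $k$ blocks $A_a^{(s)}$ of format $n\times m$. The entry of $\widetilde{\mathcal N}(X,Y)$ in row $(a,a')$ and column $(b,b')$ is
$$\operatorname{Tr}\big(Y^*A_b^{(2)*}A_a^{(1)}XA_{a'}^{(3)*}A_{b'}^{(4)}\big). \tag{8}$$

### 2.4 Entropy of a matrix with one large eigenvalue

Let $h(y)=(1+y)\log(1+y)-y$ for $y\ge-1$. A state $Z$ on $\mathbb C^{k^2}$ satisfies
$$D(Z)=k^{-2}\operatorname{Tr}h(k^2Z-I).$$

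**Lemma 2.1.** *Consider sequences of Hermitian matrices $\Xi_0,\Xi_1$ with $\Xi=\Xi_0+\Xi_1\ge-I$, vectors $z$, and numbers $y\ge0$, $M>0$. Suppose that*
$$h(y)+\|\Xi_0\|_2^2=O(M),\qquad \|\Xi_0\|^2+\|\Xi_0\|_3^3+\|\Xi_1\|_2^2+(|z|^2-y)^2=o(M).$$
*Then $\operatorname{Tr}h(\Xi+zz^*)=h(y)+\frac12\|\Xi_0\|_2^2+o(M)$.*

*Proof.* For $s\ge-1$ we have $0\le h(s)\le s^2$ and $|h(s)-s^2/2|\le\min(|s|^3,s^2)$. By the Hoffman–Wielandt inequality [3], the decreasing eigenvalues of $\Xi$ are $\xi_i=a_i+b_i$, where the $a_i$ are those of $\Xi_0$ and $\sum b_i^2\le\|\Xi_1\|_2^2$. Since $\min(|a+b|^3,|a+b|^2)\le8|a|^3+4b^2$,
$$\operatorname{Tr}h(\Xi)=\tfrac12\|\Xi\|_2^2+o(M)=\tfrac12\|\Xi_0\|_2^2+o(M).$$

The eigenvalues $\xi_i'$ of $\Xi+zz^*$ satisfy $\xi_i\le\xi_i'\le\xi_{i-1}$ for $i\ge2$. The total variation of $h$ between the extreme eigenvalues of $\Xi$ is at most $2\|\Xi\|^2=o(M)$, and $h(\xi_1)=o(M)$. Thus $\sum_{i\ge2}h(\xi_i')=\operatorname{Tr}h(\Xi)+o(M)$.

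Finally, $|\xi_1'-y|=o(\sqrt M)$ by Weyl's inequality. The function $\sqrt h$ is $1$-Lipschitz on $[0,\infty)$, because $h(s)\ge\frac12\log^2(1+s)$ there. This gives $h(\xi_1')=h(y)+o(M)$ when $\xi_1'\ge0$. When $\xi_1'<0$, both values are $o(M)$. ∎

## 3 Uniform estimates: inputs depending on the channel

The goal of this section is Proposition 3.4, an expansion of $Z_X$ valid for all $X$ at once.

### 3.1 A single channel

The next proposition uses the small Lipschitz constant observed in [4, 1].

**Proposition 3.1.** *Typically, for all unit vectors $u$ and all $Y,Y'$ of trace norm at most one:*

- *(a) $\|V_u\|^2\le C/k$ and $\|\Delta(Y)\|\le C/k$;*
- *(b) $|k\langle\Delta(Y),\Delta(Y')\rangle-\beta\langle Y,Y'\rangle|\le C\sqrt{\gamma t}$, and hence $k\|\Delta(Y)\|_2^2\le C\gamma$;*
- *(c) $k^2\|\Delta(Y)\|_3^3\le C(\beta^{3/2}+t)$;*
- *(d) $k\|\Delta(Y)-\Delta^G(Y)\|_2^2\le Ct$.*

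*Moreover,*
$$\mathbb E\sup_{\|Y\|_1\le1}\|\Delta^G(Y)\|_2^2\le C\gamma/k. \tag{9}$$

*Proof.* Put $q=2m$ and $L=\sup_{|u|=1}\|G_u\|$. By (G4), $L$ is at most twice the largest modulus of $17^{2(m+k+n)}$ Gaussian variables of variance at most $1/(kn)$. Thus $\|L\|_{L^q}\le C/\sqrt k$.

Fix $Y$ with $\|Y\|_1\le2$ and $p\in\{2,3\}$. The singular value decomposition of $Y$ shows that $G\mapsto\|\Delta^G(Y)\|_p$ has gradient of length at most $4L$. By (G1), it differs from its mean by at most $C\sqrt{t/k}$ in $L^q$. Since $q=2m$, taking the maximum of these deviations over $C^m$ matrices $Y$ changes only the constant.

For $p=2$, direct computation gives $\mathbb E\|\Delta^G(Y)\|_2^2=\|Y\|_2^2/n$. The mean and the root mean square differ by at most the standard deviation. Hence
$$\zeta=\max_Y\Big|\|\Delta^G(Y)\|_2-\frac{\|Y\|_2}{\sqrt n}\Big|\quad\text{satisfies}\quad\|\zeta\|_{L^2}\le C\sqrt{t/k},$$
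where $Y$ ranges over the matrices $uu'^*+i^jww'^*$, with $0\le j\le3$ and the four vectors in a $\frac18$-net. Polarization and (G4) give
$$\sup_{\|Y\|_1,\|Y'\|_1\le1}\big|k\langle\Delta^G(Y),\Delta^G(Y')\rangle-\beta\langle Y,Y'\rangle\big|\le Ck\zeta(\zeta+n^{-1/2}).$$
The right side has mean at most $C\sqrt{\gamma t}$. This proves (9), and (b) for $\Delta^G$.

For $p=3$, (G3) and polarization give $\mathbb E\|\Delta^G(uw^*)\|\le C\sqrt\beta/k$ when $|u|,|w|\le1$. By (G4), typically
$$\sup_{\|Y\|_1\le1}\|\Delta^G(Y)\|_3\le Ck^{-2/3}\sqrt\beta+C\sqrt{t/k}.$$
Since $kt\le B$, this is (c) for $\Delta^G$.

Finally, $\Delta(Y)=\Delta^G(\tilde Y)+k^{-1}\operatorname{Tr}(\tilde Y-Y)I$, and typically $\|\tilde Y-Y\|_1\le C\sqrt t$. This proves (d), which transfers (b) and (c) to $\Delta$. Part (a) follows from $\|V_u\|\le L\|R^{-1/2}\|$. ∎

### 3.2 The term of degree four

A net of all inputs is too large for a direct union bound. We instead split an input into pieces with comparable singular values, a device used for random tensors by Briët and Vidick [5].

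For $r\le m$ a power of two, let $\mathcal F_r$ be the set of matrices, of the relevant format, with rank at most $r$ and operator norm at most $r^{-1/2}$.

**Lemma 3.2.** *Let $\xi(X,Y)$ be a real-bilinear map into a finite-dimensional Hilbert space. Suppose that each of $X,Y$ has one side equal to $m$ and both sides at most $N$. Then*
$$\sup_{\|X\|_2,\|Y\|_2\le1}|\xi(X,Y)|\le C\ell\max_{r,s}\sup_{\mathcal F_r\times\mathcal F_s}|\xi|. \tag{10}$$
*Suppose also that $\xi$ is centered Gaussian and that, for all $X,Y$ and unit vectors $c$,*
$$\mathbb E|\xi(X,Y)|^2\le a^2\|X\|_2^2\|Y\|_2^2,\qquad \mathbb E|\langle c,\xi(X,Y)\rangle|^2\le b^2\|X\|_2^2\|Y\|^2.$$
*Then*
$$\mathbb E\max_{r\le s}\sup_{\mathcal F_r\times\mathcal F_s}|\xi|\le C(a+b\sqrt N). \tag{11}$$

*Proof.* Group the singular values $\sigma_j$ of $X$ into blocks $r\le j<2r$. This writes $X=\sum_rw_rX_r$ with $X_r\in\mathcal F_r$ and $w_r=\sqrt r\,\sigma_r$. Since $\sum w_r^2\le2\|X\|_2^2$, we have $\sum w_r\le C\sqrt\ell\,\|X\|_2$. Doing the same for $Y$ proves (10).

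The elements of $\mathcal F_r$ are the matrices $r^{-1/2}UU'^*$, where $U,U'$ are contractions with $r$ columns. For $r\le s$, (G4) reduces the supremum over $\mathcal F_r\times\mathcal F_s$ to at most $17^{8Ns}$ pairs. For each pair, (G2) applies with $\sigma=b/\sqrt s$. Thus, for $z\ge0$,
$$\mathbb P\Big(\sup_{\mathcal F_r\times\mathcal F_s}|\xi|>2a+2b\sqrt{2(25N+z)}\Big)\le e^{-s(1+z)}.$$
Sum over the powers of two $r\le s$ and integrate in $z$. ∎

**Proposition 3.3.** *We have*
$$\mathbb E\sup_{\|X\|_2,\|Y\|_2\le1}\|\mathcal N(X,Y)\|_2\le C\ell^2\gamma/k .$$

*Proof.* By (7) and Jensen's inequality, it suffices to treat $\widetilde{\mathcal N}$. In (8), write $T_\alpha=A^{(3)*}_{a'}A^{(4)}_{b'}$ for $\alpha=(a',b')$, and set
$$\kappa=\sup_{|c|=1}\Big\|\sum_\alpha c_\alpha T_\alpha\Big\|=\sup_{|u|=|w|=1}\Big(\sum_\alpha|\langle u,T_\alpha w\rangle|^2\Big)^{1/2}.$$
The last square root equals $\|G^{(4)}_wG^{(3)*}_u\|_2$. Applying (9) to the $kn\times2m$ matrix $[G^{(3)}\ G^{(4)}]$ gives $\mathbb E\kappa\le C\sqrt{\gamma/k}$. The two descriptions of $\kappa$ imply
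$$\sum_\alpha\|XT_\alpha Y\|_2^2\le\kappa^2\|X\|_2^2\|Y\|_2^2, \tag{12}$$
$$\Big\|\sum_\alpha c_\alpha XT_\alpha Y\Big\|_2\le\kappa|c|\min\big(\|X\|_2\|Y\|,\ \|X\|\,\|Y\|_2\big). \tag{13}$$
For (12), use the singular value decompositions of $X$ and $Y$. We now add the other two Gaussian matrices, one at a time.

*The matrix $G^{(1)}$.* Condition on the $T_\alpha$. For $Y$ of format $m\times n$, let
$$\xi(X,Y)=\big(\operatorname{Tr}A^{(1)}_aXT_\alpha Y\big)_{a,\alpha},\qquad \mu=\sup_{\|X\|_2,\|Y\|_2\le1}|\xi(X,Y)|.$$
By (12) and (13), Lemma 3.2 applies with constants $\kappa/\sqrt n$ and $\kappa/\sqrt{kn}$, and with $N\le Cn$. It applies equally with $X$ and $Y$ exchanged. Therefore
$$\mathbb E\mu\le C\ell\,\mathbb E\kappa/\sqrt k .$$
By duality,
$$\Big\|\sum_{a,\alpha}c_{a\alpha}A_a^{(1)}XT_\alpha\Big\|_2\le\mu\,|c|\,\|X\|_2. \tag{14}$$

*The matrix $G^{(2)}$.* Condition on the other three matrices, so that $\widetilde{\mathcal N}$ is Gaussian. By (12),
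$$\mathbb E\|\widetilde{\mathcal N}(X,Y)\|_2^2=\frac1n\sum_{a,\alpha}\|A^{(1)}_aXT_\alpha Y^*\|_2^2\le\frac{\|G^{(1)}\|^2\kappa^2}{n}\|X\|_2^2\|Y\|_2^2.$$
By (14), for a unit vector $c$,
$$\mathbb E|\langle c,\widetilde{\mathcal N}(X,Y)\rangle|^2=\frac1{kn}\sum_b\Big\|\sum_{a,\alpha}\overline{c_{ab\alpha}}A_a^{(1)}XT_\alpha Y^*\Big\|_2^2\le\frac{\mu^2}{kn}\|X\|_2^2\|Y\|^2.$$
Now (11), with $N=m$, bounds the expected maximum over $r\le s$ by $C(\mathbb E\kappa/\sqrt n+\sqrt t\,\mathbb E\mu)$. The same bound holds for $r\ge s$, since the processes $\widetilde{\mathcal N}(X,Y)^*$ and $\widetilde{\mathcal N}(Y,X)$ have the same law. By (10), the expectation in the statement is at most
$$C\ell\sqrt{\gamma/k}\,\big(\sqrt{\beta/k}+\ell\sqrt{t/k}\big)\le C\ell^2\gamma/k.\qquad∎$$

### 3.3 Expansion of the output

**Proposition 3.4.** *Typically, for every $X$ with $\|X\|_2=1$,*
$$k^2Z_X'=I+\mathcal S\big(\Delta(XX^*),\Delta(X^*X)\big)+\mathcal E_X,\qquad\|\mathcal E_X\|_2\le Ck(\sqrt t+\ell^2\gamma),$$
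*and $0\le|v_X|^2-tF(X)\le C\gamma t$.*

*Proof.* Apply (5) and (6) to the matrix $\tilde X$ of (3). Replacing $X$ by $\tilde X$ changes $XX^*$ and $X^*X$ by at most $C\sqrt t$ in trace norm. By (9) and Proposition 3.1(d), the first two terms of (5) therefore contribute at most $Ck\sqrt t$ to $\|\mathcal E_X\|_2$. The third contributes at most $Ck\ell^2\gamma$, by Proposition 3.3. Since $\|\tilde X\|_1^2\le Cm$, the rank-one term in (6) contributes at most $Ck\gamma m/n\le Ck\gamma$.

For the last assertion, (2) gives $|v_X|^2=tF(X)+\|\Delta(X)\|_2^2/n$. Apply Proposition 3.1(b) and $\|X\|_1^2\le m$. ∎

## 4 The Bell state in the non-linear setting

Put $X_0=I/\sqrt m$ and $Z=Z_{X_0}$. The defect of $Z$ can be much smaller than the error allowed in Proposition 3.4, so we compute the moments of the Gaussian model at this input. Set
$$\theta=\frac k{mn}+\frac{\beta^2}2,\qquad\Delta_0=\Delta^G(I/m),\qquad\mathcal N_0=\mathcal N(X_0,X_0),$$
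$$\Xi_0=k^2W_{X_0}^\circ W_{X_0}^{\circ*}-I=\mathcal S(\Delta_0,\Delta_0)+k^2\mathcal N_0 .$$

**Proposition 4.1.** *We have $\mathbb E\|\Xi_0\|_4^4\le Ck^2\theta^2$, and $\|\Xi_0\|_2^2/(2k^2\theta)\to1$ in probability.*

*Proof.* Direct computation gives
$$\mathbb E\|\Delta_0\|_2^2=\frac1{mn},\qquad\mathbb E(\operatorname{Tr}\Delta_0)^2=\frac1{kmn}. \tag{15}$$
There are four Wick pairings between an entry of $\mathcal N_0$ and its conjugate. The two unstarred blocks are matched either directly or crosswise, and so are the two starred blocks. Counting free indices in (8),
$$\mathbb E\|\mathcal N_0\|_2^2=\frac{k^4n^2m^2+2k^3nm+k^2n^2m^2}{m^2(kn)^4}\sim\frac1{n^2}.$$
Different chaoses are orthogonal, so $\mathbb E\|\Xi_0\|_2^2\sim2k^2\theta$.

For the fourth moment, (G3) gives $\mathbb E\|k\Delta_0\|^4\le C(k/(mn))^2$, which handles $\mathcal S(\Delta_0,\Delta_0)$. Next, $\mathbb E\|\widetilde{\mathcal N}(X_0,X_0)\|_4^4$ is a sum of $16$ terms: each $G^{(s)}$ pairs either the entries sharing a row, or those sharing a column.

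If $G^{(1)}$ and $G^{(2)}$ make the same choice, their block indices and their common $n$-index contribute $k^3n^2$. Otherwise they contribute at most $k^4n\le k^3n^2$. The same holds for $G^{(3)}$ and $G^{(4)}$. The $m$-indices contribute at most $m^4$, and the normalization is $m^{-4}(kn)^{-8}$. By (7), we get $\mathbb E\|k^2\mathcal N_0\|_4^4\le Ck^2\beta^4$. This proves the first claim.

The gradient of $G\mapsto\|\Xi_0\|_2$ has length at most $4k^2\|W^\circ_{X_0}\|\,\|G\|/\sqrt m$. Also $k^2\|W^\circ_{X_0}\|^2\le1+\|\Xi_0\|_4$. By (G1),
$$\operatorname{Var}\|\Xi_0\|_2\le\frac{Ck}{mn}\,\mathbb E\big[\|G\|^2(1+\|\Xi_0\|_4)\big]\le C\theta\sqrt k=o(k^2\theta).$$
The second claim follows. ∎

**Theorem 4.2.** *Under (A), $D(Z)/D_*\to1$ in probability and in $L^1$, where*
$$D_*=\frac{h(mk/n)}{k^2}+\frac k{mn}+\frac{k^2}{2n^2}.$$

The three terms come from the large eigenvalue, the two marginals and the remaining correlations, in that order.

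*Proof.* Since $h(x)\ge c\min(x,x^2)$, we have $t=o(\sqrt{D_*})$. Since $\beta^2\le2D_*$, we also have $\gamma=O(\sqrt{D_*})$.

Write $k^2Z'_{X_0}=I+\Xi_0+\Xi_1$. Here $\tilde X_0=R^{-1}/\sqrt m$, so typically $\|\tilde X_0-X_0\|_2\le C\sqrt t$. By (9) and (15), typically
$$\frac kn\|\Delta^G(\tilde X_0)\|_2^2\le C\Big(\frac k{n^2}+\gamma t\Big). \tag{16}$$
Expanding $R^{-2}$ around $I$ gives $\big|\|\tilde X_0\|_2^2-1\big|\le2|\operatorname{Tr}\Delta_0|+Ct$. Compare (5) at $\tilde X_0$ and at $X_0$ term by term, using (9) and Proposition 3.3, and then use (6). This gives, typically,
$$\frac{\|\Xi_1\|_2}k\le C\Big(\frac1{\sqrt{kmn}}+t+\sqrt{\gamma t}+\ell^2\gamma\sqrt t+\frac k{n^2}+\gamma t\Big)=o(\sqrt{D_*}).$$

The matrix $\Delta(X_0)$ is the traceless part of $\Delta^G(\tilde X_0)$. Hence (16) also yields
$$|kv_{X_0}|^2-x=\frac{k^2}n\|\Delta(X_0)\|_2^2=o(k\sqrt{D_*}).$$
By Proposition 4.1, typically $\|\Xi_0\|^2\le Ck\theta$ and $\|\Xi_0\|_3^3\le\|\Xi_0\|_2\|\Xi_0\|_4^2\le Ck^2\theta^{3/2}$. Lemma 2.1, with $M=k^2D_*$, $y=x$ and $z=kv_{X_0}$, proves convergence in probability.

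For convergence in $L^1$, note that $s\mapsto\sqrt{h(s^2-1)}$ is $C\sqrt{\log k}$-Lipschitz on $[0,k]$. Apply this to the singular values of $kW_{X_0}$. It shows that $\sqrt{D(Z)}$ is a $C\sqrt{(\log k)/m}$-Lipschitz function of $V$ in the Hilbert–Schmidt norm. A $1$-Lipschitz function on $\mathcal U(N)$ has variance at most $C/N$ [16, Chapter 5]. Thus
$$\operatorname{Var}\sqrt{D(Z)}\le\frac{C\log k}{kmn}=o(D_*),$$
and $\sqrt{D(Z)/D_*}\to1$ in $L^2$. ∎

## 5 Arbitrary inputs and the additivity threshold

Put
$$\lambda=t\log(1+x),\qquad\Lambda=\max(\beta,\lambda).$$
In this section we also assume
$$\max\big(k^2/m,\ mk/n\big)\to\infty. \tag{B}$$
This is equivalent to $t=o(\Lambda)$. It follows from (A) when $m=n$ or $m=k$, which are the two cases needed in Section 6.

To leading order, the entropy depends on the input only through the purity $\|X\|_4^4$ of its marginals and its Bell fidelity.

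**Theorem 5.1.** *Under (A) and (B), in probability,*
$$\sup_{\|X\|_2=1}\Big|D(Z_X)-\beta\|X\|_4^4-\lambda F(X)\Big|=o(\Lambda).$$

*Proof.* Work on an event where Propositions 3.1 and 3.4 hold. Apply Lemma 2.1 with
$$\Xi_0=\mathcal S(\Delta(XX^*),\Delta(X^*X)),\quad\Xi_1=\mathcal E_X,\quad z=kv_X,\quad y=xF(X),\quad M=k^2\Lambda .$$
By (4) and Proposition 3.1(b), $\frac12\|\Xi_0\|_2^2=k^2\big(\beta\|X\|_4^4+O(\sqrt{\gamma t})\big)$. Moreover,
$$\|\Xi_0\|^2\le Ck\gamma,\qquad\|\Xi_0\|_3^3\le Ck^2(\beta^{3/2}+t),$$
$$\|\Xi_1\|_2^2\le Ck^2(t+\ell^4\gamma^2),\qquad(|z|^2-y)^2\le Ck^2\gamma^2 .$$
All four bounds are $o(M)$, because $t=o(\Lambda)$, $\gamma=O(\Lambda)$ and $\ell^4\gamma\to0$.

Finally, $h(y)=y\log(1+y)+O(y)$. For $0<F\le1$ we have $0\le F\log\frac{1+x}{1+xF}\le F\log\frac1F\le1$. Hence $k^{-2}h(xF)=\lambda F+O(t)$. Every estimate is uniform in $X$. ∎

Exact additivity requires more: near a product state, the error must be proportional to the weight of the remaining Schmidt components. The cancellation of the linear term in Step 4 below also underlies local additivity [11].

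**Proposition 5.2.** *Assume (A) and $t=o(\beta)$, and let $\varepsilon_n\to0$. Consider inputs*
$$X=\sqrt{1-\varepsilon}\,uw^*+\sqrt\varepsilon\,X_1,\qquad0<\varepsilon\le\varepsilon_n,$$
*where $|u|=|w|=\|X_1\|_2=1$, $u^*X_1=0$ and $X_1w=0$. On an event where Propositions 3.1 and 3.4 hold, uniformly over these inputs,*
$$D(Z_X)\le(1-\varepsilon)D(Z_{uw^*})+\varepsilon\big(\lambda+o(\beta)\big).$$

*Proof.* Here $\gamma\sim\beta$. For every unit input $X'$, Propositions 3.1(a) and 3.4 give
$$\|\mathcal E_{X'}\|_2=o(k\sqrt\beta),\qquad\|Z'_{X'}\|=o(1/k). \tag{17}$$
Write $W_0=V_u\otimes\overline{V_w}$, $W_1=W_{X_1}$, $Z_0=W_0W_0^*$ and $K=W_0W_1^*$. By (1), both partial traces of $K$ vanish.

*Step 1: the row spaces are almost orthogonal.* Let $P_u$ project onto the range of $V_u^*$, and put $P=P_u\otimes\overline{P_w}$, so that $W_0P=W_0$. We claim that
$$\varrho:=\|W_1P\|_2^2\le C\beta^2,\qquad\|K\|_2\le C\beta/k. \tag{18}$$

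Let $\sigma_j$ be the non-zero singular values of $V_u$, with right singular vectors $b_j$. For a unit vector $z\perp u$,
$$\sum_j\sigma_j^2|V_zb_j|^2=\|\Delta(zu^*)\|_2^2\le C\beta/k.$$
So the indices with $\sigma_j^2\ge1/(2k)$ contribute at most $C\beta$ to $\|V_zP_u\|_2^2$. There are at most $4k^2\|\Delta(uu^*)\|_2^2\le Ck\beta$ other indices, and each contributes at most $\|V_z\|^2\le C/k$.

The map $z\mapsto V_zP_u$, from $u^\perp$ to matrices with the Hilbert–Schmidt norm, thus has norm at most $C\sqrt\beta$. The same holds for $w$. The matrix $W_1P$ is the image of $X_1$ under the tensor product of the first map with the conjugate of the second. This bounds $\varrho$. Then $\|K\|_2\le\|W_0\|\sqrt\varrho$ completes (18).

*Step 2: the direction of the large eigenvalue.* We have $|P\Omega|^2=\operatorname{Tr}(P_uP_w)/n\le\beta$. Let $\omega$ be the normalization of $(I-P)\Omega$. Then $W_0\omega=0$, $|Q\omega|^2\le\beta$ and $1-\beta\le\langle\Omega,\omega\rangle\le1$.

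Put $v=W_1\Omega$ and $v_1=W_1\omega$. Proposition 3.4 gives $|v|^2\le t(1+C\beta)\le C/k$. By (17),
$$|v_1-v|\le\beta|v|+\sqrt\beta\,\|Z'_{X_1}\|^{1/2}=o(\sqrt{\beta/k}).$$
Consequently $|v_1|^2\le t+o(\beta/\ell)$ and $k^2\|vv^*-v_1v_1^*\|_2=o(k\sqrt\beta)$. The matrix $Z''=W_1W_1^*-v_1v_1^*$ therefore satisfies
$$\Xi:=k^2Z''-I=\mathcal S\big(\Delta(X_1X_1^*),\Delta(X_1^*X_1)\big)+\mathcal E',\qquad\|\mathcal E'\|_2=o(k\sqrt\beta). \tag{19}$$
In particular, $\|\Xi\|_2\le Ck\sqrt\beta$.

*Step 3: removing that direction.* Set
$$Y=Z_X-\varepsilon v_1v_1^*=Y_0+\varepsilon Y_1,\qquad Y_0=W_XPW_X^*,\qquad Y_1=W_1(I-P-\omega\omega^*)W_1^*.$$
Both $Y_0$ and $Y_1$ are positive, and $\operatorname{Tr}Y\le1$. Klein's inequality, $\operatorname{Tr}Y\log Z_X\le\operatorname{Tr}Y\log Y+\operatorname{Tr}(Z_X-Y)$, gives
$$D(Z_X)\le\operatorname{Tr}Y\log(k^2Y)+\varepsilon|v_1|^2\big(1+\log(k^2\|Z_X\|)\big).$$
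We always have $1\le k^2\|Z_X\|\le k^2$. Since $k\ell^2\beta\le k^2\beta=x\beta/t$, Proposition 3.4 also gives
$$k^2\|Z_X\|\le C(1+x+k\ell^2\beta)\le C(1+x)\beta/t.$$
As $t\log(C\beta/t)=o(\beta)$, we obtain
$$D(Z_X)\le\operatorname{Tr}Y_0\log(k^2Y)+\varepsilon\operatorname{Tr}Y_1\log(k^2Y)+\varepsilon\big(\lambda+o(\beta)\big). \tag{20}$$

*Step 4: the term $Y_0$.* Put $\Gamma(A)=\operatorname{Tr}AA^*\log AA^*$. The even $C^1$ function $3s^2-s^2\log s^2$ has second derivative $-2\log s^2$, so it is convex on $[-1,1]$. Apply Klein's inequality for this function to the Hermitian dilations of two contractions $A,A'$. It gives
$$\Gamma(A')\le\Gamma(A)+2\operatorname{Re}\operatorname{Tr}\big[(A'-A)^*(I+\log AA^*)A\big]+3\|A'-A\|_2^2 .$$
This holds even when $AA^*$ is singular.

Take $A=\sqrt{1-\varepsilon}\,W_0$ and $A'=W_XP=A+\sqrt\varepsilon\,W_1P$. On the range of $A$, the operator $I+\log AA^*$ has the form $L_1\otimes I+I\otimes L_2$. The linear term pairs this operator with $K$, and so it vanishes. Hence
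$$\operatorname{Tr}Y_0\log Y_0\le(1-\varepsilon)\Gamma(W_0)+(1-\varepsilon)\log(1-\varepsilon)+3\varepsilon\varrho .$$

Let $y_0=\operatorname{Tr}Y_0=1-\varepsilon+\varepsilon\varrho$. Positivity of relative entropy and $\operatorname{Tr}Y\le1$ give
$$\operatorname{Tr}Y_0\log Y\le\operatorname{Tr}Y_0\log Y_0-y_0\log y_0.$$
Since $s\log s$ increases near $1$, we have $y_0\log y_0\ge(1-\varepsilon)\log(1-\varepsilon)$. Using (18) and $\beta\log k\to0$, we conclude that
$$\operatorname{Tr}Y_0\log(k^2Y)\le(1-\varepsilon)D(Z_0)+\varepsilon\varrho(3+2\log k)=(1-\varepsilon)D(Z_0)+\varepsilon\,o(\beta). \tag{21}$$

*Step 5: the term $Y_1$.* We use in turn $\log s\le s-1$, the identity $Y_1=Z''-W_1PW_1^*$, and $\operatorname{Tr}(k^2Y-I)\le0$:
$$\operatorname{Tr}Y_1\log(k^2Y)\le\operatorname{Tr}Y_1(k^2Y-I)\le\operatorname{Tr}Z''(k^2Y-I)+\varrho\le k^{-2}\langle\Xi,k^2Y-I\rangle+\varrho .$$
With $\Theta=k^2Z_0-I$,
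$$k^2Y-I=(1-\varepsilon)\Theta+\varepsilon\,\Xi+k^2\sqrt{\varepsilon(1-\varepsilon)}\,(K+K^*).$$
By (18) and (19), the last two terms contribute at most $C\varepsilon\beta+C\beta^{3/2}=o(\beta)$.

The matrix $\Theta$ differs from $\mathcal S(\Delta(uu^*),\Delta(ww^*))$ by $k^2\Delta(uu^*)\otimes\overline{\Delta(ww^*)}$, whose Hilbert–Schmidt norm is at most $Ck\beta$. By (4) and (19),
$$k^{-2}\langle\Xi,\Theta\rangle=k\langle\Delta(X_1X_1^*),\Delta(uu^*)\rangle+k\langle\Delta(X_1^*X_1),\Delta(ww^*)\rangle+o(\beta).$$
Since $u^*X_1=0$ and $X_1w=0$, Proposition 3.1(b) bounds both terms by $C\sqrt{\gamma t}=o(\beta)$. Thus $\operatorname{Tr}Y_1\log(k^2Y)\le o(\beta)$. Together with (20) and (21), this proves the proposition. ∎

**Theorem 5.3.** *Under (A) and (B), in probability,*
$$H_{\min}(\Phi)=\log k-\frac\beta2+o(\Lambda),\qquad H_{\min}(\Phi\otimes\overline\Phi)=2\log k-(1+o(1))\Lambda .$$
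*Additivity is governed by the ratio $\lambda/\beta=\frac m{k^2}\log\big(1+\frac{mk}n\big)$:*

1. *If $\liminf\lambda/\beta>1$, then $2H_{\min}(\Phi)-H_{\min}(\Phi\otimes\overline\Phi)\sim\lambda-\beta$ in probability. The Bell fidelity of the pure minimizers tends uniformly to one, in probability.*
2. *If $\limsup\lambda/\beta<1$, then with probability tending to one every pure minimizer is a product state, and*
$$H_{\min}(\Phi\otimes\overline\Phi)=H_{\min}(\Phi)+H_{\min}(\overline\Phi).$$

*Proof.* By concavity, it suffices to consider pure inputs. We work on an event where Propositions 3.1 and 3.4 hold. Theorem 5.1 at $X=uu^*$ gives $2D(\Phi(uu^*))=\beta+o(\Lambda)$, uniformly in $u$. This is the first formula.

For a general input, put $\varepsilon=1-\|X\|^2$. Then $\|X\|_4^4\le1-\varepsilon$. Also $|\operatorname{Tr}X|\le1+\sqrt{m\varepsilon}$, so $F(X)\le\varepsilon+3/\sqrt m$. Theorem 5.1 yields both
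$$D(Z_X)\le(1-F(X))\beta+F(X)\lambda+o(\Lambda) \tag{22}$$
and
$$D(Z_X)\le(1-\varepsilon)\beta+\varepsilon\lambda+o(\Lambda). \tag{23}$$
Product inputs have defect $\beta+o(\Lambda)$, and the Bell state has defect $\lambda+o(\Lambda)$. With (22), this proves the second formula and part 1.

In part 2 we have $\Lambda=\beta$ for large $n$, and $t=o(\beta)$. Let $D_{\rm prod}=2\log k-2H_{\min}(\Phi)\sim\beta$ be the largest defect of a product input. A minimizer $X$ satisfies $D(Z_X)\ge D_{\rm prod}$. By (23), this forces $\varepsilon\le\varepsilon_n$ for a deterministic sequence $\varepsilon_n\to0$.

If $\varepsilon>0$, the singular value decomposition puts $X$ in the form of Proposition 5.2. For large $n$ we then get
$$D(Z_X)\le D_{\rm prod}-\varepsilon\big(\beta-\lambda-o(\beta)\big)<D_{\rm prod},$$
a contradiction. Hence $\varepsilon=0$, and $X$ is a product state. ∎

## 6 Asymptotics of the entropy and classification of regimes

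We return to the notation of [7]. Now $\Phi:\mathcal M_n\to\mathcal M_n$ is a Haar random channel whose ancilla dimension $k$ may be smaller or larger than $n$. Let $Z$ be the output of the Bell state, and put
$$D_{\rm Bell}=2\log\min(k,n)-H(Z),\qquad D_{\max}=2\log\min(k,n)-H_{\min}(\Phi\otimes\overline\Phi).$$
Call the pair *additive* if $H_{\min}(\Phi\otimes\overline\Phi)=2H_{\min}(\Phi)$ exactly.

**Theorem 6.1.**

*(i) Let $k\sim cn^d$ with $c,d>0$ and $d\ne1$. The following equivalents hold in probability, and those for $D_{\rm Bell}$ also hold in mean. The last column holds with probability tending to one.*

| $d$ | $D_{\rm Bell}\sim$ | $D_{\max}\sim$ | Additive |
|---|---|---|---|
| $0<d\le\frac12$ | $(\log k)/k$ | $(\log k)/k$ | no |
| $\frac12<d\le\frac23$ | $(\log k)/k$ | $k/n$ | yes |
| $\frac23<d<1$ | $k^2/(2n^2)$ | $k/n$ | yes |
| $1<d<2$ | $n^2/(2k^2)$ | $n/k$ | yes |
| $d=2$ | $\big[(1+\frac1c)\log(1+\frac1c)+\frac1{2c^2}\big]n^{-2}$ | $n/k$ | yes |
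| $d>2$ | $1/k$ | $n/k$ | yes |

*(ii) Let $\log^5n\le k\le n/\log^5n$ and fix $\delta\in(0,1)$. With probability tending to one, the pair is*
$$\text{not additive if }\ k\le(1-\delta)\sqrt{\tfrac12n\log n},\qquad\text{additive if }\ k\ge(1+\delta)\sqrt{\tfrac12n\log n}.$$
*If $k\sim a\sqrt{n\log n}$ with $0<a<1/\sqrt2$, then in probability*
$$2H_{\min}(\Phi)-H_{\min}(\Phi\otimes\overline\Phi)\sim\Big(\frac1{2a}-a\Big)\sqrt{\frac{\log n}n}.$$

*Proof.* For $k<n$, apply Theorems 4.2 and 5.3 with $m=n$. Then
$$D_*=\frac{h(k)}{k^2}+\frac k{n^2}+\frac{k^2}{2n^2},\qquad\lambda=\frac{\log(1+k)}k,\qquad\beta=\frac kn .$$
This gives the first three rows. The ratio $\lambda/\beta$ decreases in $k$, and tends to $1/(2a^2)$ when $k\sim a\sqrt{n\log n}$. This gives (ii).

For $d>1$, apply the same theorems with the triple $(m,k,n)$ replaced by $(n,n,k)$. Then $x=n^2/k$, and
$$D_*=\frac{(1+x)\log(1+x)+x^2/2}{n^2},\qquad\beta=\frac nk,\qquad\frac\lambda\beta=\frac{\log(1+x)}n\to0 .$$
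The last three rows correspond to $x\to\infty$, $x\to1/c$ and $x\to0$. ∎

The theorem refines the comparison made in [7] with the linear algebra bound $H(Z)\le2\log k-\frac{\log k}k+\frac1k$. For $0<d<1$, this bound gives the correct leading defect exactly when $d\le2/3$. For larger $d$, the lower part of the spectrum contributes more than the large eigenvalue.

This gain does not produce a violation. Product inputs already do better than the Bell state when $d>1/2$, and for $d\ne1$ Theorem 6.1 shows that no entangled input beats them. Among the polynomial regimes with $d>0$ and $d\ne1$, the range $k^2=O(n)$ of [1, 9] is therefore the whole range in which a Haar random conjugate pair violates additivity.

Our additivity results do not cover the critical window $k\sim\sqrt{(n\log n)/2}$, ancillas with $k<\log^5n$, or ancilla dimensions within a factor of order $\log^5n$ of $n$.
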